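\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\hX}{\hat{\mathbf{X}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}

\begin{document}

\title{\bf Tensor PCA for Factor Models with an\\ Unknown Error Distribution}
\author{Claude}
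\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a $d$-way tensor factor model with dimensions of order $N$ and factor strength $\delta$. Under i.i.d.\ sub-Gaussian errors, the known guarantees require $\delta^2\gtrsim N^{d/2}$ and give at best the squared error $N/\delta^2$. We construct a polynomial-time estimator that learns the error distribution. For fixed ranks and incoherent loadings, it attains this rate under this condition for \emph{every} i.i.d.\ error distribution. No moments, density or symmetry are assumed, and no logarithmic factor is lost. When the distribution is more informative than the Gaussian, the same estimator can do better by powers of $N$. With uniform errors, it requires only $\delta^2\gtrsim\log^6N$ and has squared error $N^{2-d}/\delta^2$. A lower bound shows that its rate is minimax optimal, up to a constant, for each log-concave error distribution.
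\end{abstract}

\noindent\textbf{Keywords:} Multidimensional panel data, tensors, weak factors, principal component analysis, heavy tails, nonregular models, adaptive estimation.

\section{Introduction}
Economic panels often have more than two dimensions. A researcher may follow many characteristics of many firms over time, or the flows between pairs of countries. Tensor factor models summarize the comovements in such data with one small matrix of loadings per dimension; see \citet{chen2022}. They are usually estimated by least squares, a method suited to Gaussian errors.

\smallskip

Economic errors depart from normality in two opposite ways. They may have heavy tails, in which case least squares can fail. They may also have a sharp boundary, as in frontier and auction models, in which case least squares discards most of the information in the sample; see \citet{hirano2003} and \citet{chernozhukov2004} for parametric models of this kind. The researcher seldom knows which case applies.

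\smallskip

\citet{babii2022} study tensor principal component analysis (TPCA), which applies PCA to each matricization of the data. Their main result, Theorem 3.1, assumes i.i.d.\ sub-Gaussian errors. For fixed ranks and dimensions of order $N$, it requires a factor strength $\delta^2\gtrsim N^{d/2}$ and bounds the squared error of the loadings by $N/\delta^2+N^d/\delta^4$. Alternating least squares removes the second term; see their Theorem 3.2, \citet{zhang2018} and \citet{luo2021}. For Gaussian errors, \citet{zhang2018} show that the remaining rate is optimal, and give evidence that the exponent $d/2$ cannot be lowered in polynomial time.

\smallskip

Several papers relax the tail condition. The closest is \citet{auddy2022}, who treat the rank-one model. They obtain the Gaussian guarantee with more than four moments. With two moments, they obtain it for incoherent loadings at a logarithmic cost in the factor strength. Also in the rank-one model, \citet{ding2020} allow for finite variance, and \citet{dorsi2023} allow for symmetric errors without moments. Robust estimators for the Tucker model are given by \citet{shen2023} and \citet{barigozzi2024}. For matrices, \citet{perry2018} show that an entrywise transformation improves PCA by a constant factor given by the Fisher information, and \citet{mry2018} learn this transformation from the data. To our knowledge, none of these results improves the order of the Gaussian rate or of the Gaussian strength condition.

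\smallskip

This paper gives a single polynomial-time estimator that does not know the error distribution. We show that (a) it has the Gaussian rate under the Gaussian strength condition for every error distribution; (b) its rate and its strength condition are governed by an information function of that distribution, and both improve by powers of $N$ for uniform, exponential and other nonregular errors; and (c) its rate is minimax optimal for every log-concave distribution and for every distribution with finite Fisher information. There is no assumption on the condition number of the core. Relative to Theorem 3.1 of \citet{babii2022}, we do add restrictions on the design. The ranks are fixed and the dimensions are proportional, as in their Theorem 3.2, and the loadings satisfy a coherence condition similar to the one in their Theorem 3.3.

\smallskip

The construction borrows several ideas. Smoothing the error distribution at a scale that depends on the sample size comes from \citet{gupta2022}. Choosing a monotone transformation by the score matching criterion of \citet{hyvarinen2005} comes from \citet{feng2024}. The Hellinger modulus is the benchmark of \citet{donoho1991}. For one location parameter and symmetric errors, \citet{kao2024} and \citet{compton2025} adapt to nonregular rates up to logarithmic factors. Correcting the diagonal of a Gram matrix is standard in tensor completion, see \citet{ms2018}, and refitting residuals on fresh samples is used for matrix completion by \citet{hardt2014} and \citet{jain2015}. The new difficulty is that errors in the estimated factors blur the very features of the distribution that make fast rates possible. We therefore shrink the bandwidth and the estimation error together. To avoid logarithmic losses, we measure the error in $L^p$ norms whose exponent falls during the last iterations.

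\smallskip

Section~\ref{sec:model} describes the model. Section~\ref{sec:tpca} presents the estimator, its rates and the lower bound. Section~\ref{sec:conclusion} concludes, and the Appendix contains all proofs.

\paragraph{Notation:} We write $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_\Fr$ for the Euclidean, operator and Frobenius norms. For a vector or tensor $T$, the norm $\|T\|_p$ is \emph{normalized}: $\|T\|_p^p$ is the average of $|T_e|^p$ over the entries $e$, and $\|T\|_\infty=\max_e|T_e|$. The mode-$j$ matricization is $T_{(j)}$ and the mode-$j$ product is $\times_j$. The orthogonal projection on a subspace $S$ is $\Pi_S$, the vector of ones is $\one$, and $H_m=I_m-\one\one^\top/m$ is the centering matrix. For a measure $Q$, we put $Qg=\int g\,dQ$. We write $x\lesssim y$ if $x\le Cy$ for a constant $C$. Unless stated otherwise, constants do not depend on the dimensions, the core or the error distribution.

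\section{Tensor Factor Models}\label{sec:model}
We observe $\bY\in\R^{N_1\times\dots\times N_d}$, with $d\ge2$, from the Tucker model
\begin{equation*}
\bY=\bX+\mathbf U,\qquad \bX=\bG\times_1\Lambda_1\times_2\dots\times_d\Lambda_d.
\end{equation*}
The core $\bG\in\R^{R_1\times\dots\times R_d}$ and the loadings $\Lambda_j\in\R^{N_j\times R_j}$ are deterministic, and the ranks are known. If mode $j$ is time, then $\Lambda_j$ contains the factors. Put
\begin{equation*}
P=\prod_{j=1}^dN_j,\qquad N=\max_jN_j,\qquad n_j=P/N_j,\qquad n=P/N,\qquad L=\lceil\log P\rceil.
\end{equation*}
Each row of $\Lambda_j$ affects one slice of the tensor, which has $n_j$ entries. The factor strength $\delta$ is the minimum over $j$ of the $R_j$-th singular value of $\bX_{(j)}$. The loss of an estimator $\hat\Lambda_j$ with orthonormal columns is $\|\hat\Lambda_jO_j-\Lambda_j\|_\Fr^2$, where $O_j$ is the orthogonal matrix that minimizes this quantity.

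\begin{remark}\label{rem:center}
Our errors need not have a mean, so a constant can be moved between $\bX$ and $\mathbf U$. We therefore estimate $\bX^\circ$, obtained by subtracting from each entry of $\bX$ the grand mean $\bar x$. The loadings are then recovered from matricizations with demeaned rows, as in PCA based on covariances. Let $\delta_\circ$ be the minimum over $j$ of the $R_j$-th singular value of $\bX_{(j)}H_{n_j}$. For orthonormal loadings,
\begin{equation*}
\delta^2\ \ge\ \delta_\circ^2\ \ge\ \delta^2\Big(1-\max_j\prod_{l\ne j}\|\Lambda_l^\top\one\|^2/N_l\Big).
\end{equation*}
The two strengths are thus comparable unless $\one$ is close to the loading spaces of $d-1$ modes. For errors with mean zero and finite variance, Corollary~\ref{cor} (ii) does not involve $\delta_\circ$.
\end{remark}

\section{Adaptive Tensor PCA}\label{sec:tpca}
We first state the assumptions and the algorithm. The second subsection gives the rates, and the third shows that they cannot be improved.

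\subsection{Identification and the Algorithm}
Let $\mathcal S_j$ be the span of $\one$ and the columns of $\Lambda_j$.

\begin{assumption}\label{as:design}
There are constants $R$ and $\mu$ such that for every $j\le d$: (i) $\Lambda_j^\top\Lambda_j=I_{R_j}$, the matrix $\bG_{(j)}\bG_{(j)}^\top$ is diagonal and invertible, and $R_j\le R$; (ii) $N\le\mu N_j$; (iii) every diagonal entry of $\Pi_{\mathcal S_j}$ is at most $\mu^2/N_j$.
\end{assumption}

\begin{assumption}\label{as:errors}
The entries of $\mathbf U$ are i.i.d.\ with an unknown distribution $F$.
\end{assumption}

Nothing else is required of $F$. We measure its scale by
\begin{equation*}
s_F=\min\{r\ge0:\ F[x-r,x+r]\ge1/2\text{ for some }x\}.
\end{equation*}
This is always finite, and $s_F^2\le2\sigma^2$ if $F$ has variance $\sigma^2$.

\smallskip

The estimator applies smooth monotone transformations to the residuals. Let $K$ be the distribution function with density $K'(z)=\frac32(1+|z|)^{-4}$. For a bandwidth $r>0$, let $\Psi_r$ be the class of \emph{scores}
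\begin{equation*}
\psi(y)=\alpha+\int K\Big(\frac{y-x}{r}\Big)\nu(dx),\qquad \alpha\in[-1,0],\quad\nu\ge0,\quad\nu(\R)\le1.
\end{equation*}
For $\psi\in\Psi_r$, write $\dot\psi=r\psi'$. Then $|\psi|\le1$ and $0\le\dot\psi\le3/2$.

\smallskip

The algorithm takes a small constant $\eps$ and a crude bound $t_0$ on the size of the problem. It maintains a fit $\hX$ with residuals $y_e=\bY_e-\hX_e$. A \emph{fold of size $w$} is formed by drawing each entry independently with probability $w$ and discarding the entries used in earlier folds. There are four subroutines.
\begin{itemize}
\item $\mathrm{Score}(r)$ draws a fold of size $L^{-2}$. It maximizes
$$\frac{L^2}{P}\sum_{e\in\text{fold}}\{\dot\psi(y_e)-\psi(y_e)^2\}$$
over the scores in $\Psi_r$ whose measure $\nu$ is supported on the residuals of that fold. This is a convex quadratic program. It returns a maximizer $\psi$ and the maximum $\hat J$.
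\item $\mathrm{Pseudo}(\psi,r,w)$ draws a fold of size $L^{-2}$ and computes on it the averages $\hat a$ of $\psi(y_e)$ and $\hat b$ of $\dot\psi(y_e)$. It then draws a fold of size $w$. It returns the tensor $\bZ$ with $\bZ_e=r\{\psi(y_e)-\hat a\}/(w\hat b)$ on this second fold and $\bZ_e=0$ elsewhere.
\item $\mathrm{Eig}_j(\bZ)$ sets the diagonal of $\bZ_{(j)}\bZ_{(j)}^\top$ to zero and returns the span of the eigenvectors for the $2R_j+1$ largest eigenvalues.
\item $\mathrm{Reg}_j(S_1,\dots,S_d)$ forms $\Pi=\bigotimes_{l\ne j}\Pi_{S_l}$. Let $D$ be diagonal, with $D_{cc}=1$ if $\Pi_{cc}\le\eps^{-4}/n_j$ and $D_{cc}=0$ otherwise. The subroutine draws a new $\bZ=\mathrm{Pseudo}(\psi,r,w)$ with the current $(\psi,r,w)$ and returns $(\hX_{(j)}+\bZ_{(j)}D)\Pi$.
\end{itemize}

\begin{algorithm}[t]
\caption{Adaptive TPCA}\label{alg}
\begin{algorithmic}[1]
\State $\hX\gets0$; $p\gets\infty$; $S_j\gets\mathrm{span}(\one)$ for $j\le d$
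\For{$k=0,\dots,L-1$}
\State $t\gets\eps^{k/4}t_0$; $r\gets t/\eps$; $(\psi,\hat J)\gets\mathrm{Score}(r)$
\State $q\gets\min\{L,\ p/5,\ \eps^4(n\hat J)^{1/3}\}$; \textbf{if} $q<5$, leave the loop
\State \textbf{if} $k=0$, or $\hat J\ge\eps$ held in rounds $0,\dots,k$, set $(\psi^*,r^*)\gets(\psi,r)$
\State $w\gets\eps^4/q$; $w^*\gets r^*/(\eps^2tP^{1/4})$
\State $\bZ\gets\mathrm{Pseudo}(\psi,r,w)$; $\tilde S_j\gets S_j+\mathrm{Eig}_j(\bZ)$ for $j\le d$
\State \textbf{if} $w^*\le\eps^4$, set $\bZ^*\gets\mathrm{Pseudo}(\psi^*,r^*,w^*)$ and $\tilde S_j\gets\tilde S_j+\mathrm{Eig}_j(\bZ^*)$ for $j\le d$
\State for $j\le d$, let $S_j$ be the span of $\one$ and the left singular vectors of $H_{N_j}\mathrm{Reg}_j(\tilde S_1,\dots,\tilde S_d)$ with singular values above $t\sqrt{\eps P}$
\State $\hX_{(1)}\gets\Pi_{S_1}\mathrm{Reg}_1(S_1,\dots,S_d)$; subtract from $\hX$ its grand mean
\State $p\gets\infty$ if $q=L$, and $p\gets q$ otherwise
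\EndFor
\State \textbf{return} $\hX$ and, for $j\le d$, the $R_j$ leading left singular vectors $\hat\Lambda_j$ of $\hX_{(j)}H_{n_j}$
\end{algorithmic}
\end{algorithm}

Each round of Algorithm~\ref{alg} starts from a bound $\|\bX^\circ-\hX\|_p\le t$. The bandwidth is a large multiple of $t$, so the score acts almost linearly on $\bX^\circ-\hX$. The pseudo-data $\bZ$ then follow an approximate factor model with this common component. Lines 7 and 8 search that model for missing factors, and lines 9 and 10 refit the loadings and the core. The algorithm stops when a slice no longer carries enough information at the current bandwidth.

\subsection{Rates of Consistency}
The error distribution enters the results through the following function.

\begin{definition}
The information of $F$ at bandwidth $r$, and its inverse, are
\begin{equation*}
J_F(r)=\sup_{\psi\in\Psi_r}F(\dot\psi-\psi^2),\qquad \omega_F(x)=\sup\{r>0:J_F(r)\le x\},
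\end{equation*}
with $\sup\emptyset=0$.
\end{definition}

Let $h_F(r)^2=\int(\sqrt{dF_r}-\sqrt{dF})^2$, where $F_r$ is $F$ shifted by $r$, and put
\begin{equation*}
\rho^H_F=\inf\{r>0:h_F(r)^2\ge1/n\}.
\end{equation*}
A shift smaller than $\rho_F^H$ cannot be reliably detected from $n$ observations, even if $F$ is known.

\begin{proposition}\label{prop:J}
(i) For every $F$, we have $J_F(r)\gtrsim\sup_xF[x-r,x+r]^2\gtrsim\min(1,r^2/s_F^2)$.
(ii) If $F$ has a log-concave density, then $J_F(xr)\gtrsim\min\{1,x\,h_F(r)^2\}$ for all $r>0$ and $x\ge1$. The constants are absolute.
\end{proposition}

The strength condition has two branches, and either one suffices.

\begin{assumption}\label{as:strength}
$\displaystyle\delta^2\ge\min\Big\{C_0^2s_F^2\sqrt P,\ \ P\,\omega_F\big(C_0L^3/\sqrt P\big)^2\Big\}$.
\end{assumption}

The first branch is the condition of \citet{babii2022}, with $s_F$ in place of the sub-Gaussian scale. Our main result is the following.

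\begin{theorem}\label{thm:main}
Fix $A\ge1$. There are constants $\eps$ and $C_0$, depending only on $(d,R,\mu,A)$, with the following property. Suppose that Assumptions~\ref{as:design}--\ref{as:strength} hold, that $N\ge C_0$, and that $t_0\ge2\|\bX\|_\infty+s_F$. Put
\begin{equation*}
\rho_F=\sup_{1\le x\le L^3}\frac{\omega_F(C_0x/n)}{x},\qquad \eta=P^{1-2A}t_0^2.
\end{equation*}
Then, with probability at least $1-1/N$, Algorithm~\ref{alg} satisfies
\begin{equation*}
\|\hX-\bX^\circ\|_\Fr^2\le P\rho_F^2+\eta\qquad\text{and}\qquad\max_{j\le d}\|\hat\Lambda_jO_j-\Lambda_j\|_\Fr^2\le\frac{8(P\rho_F^2+\eta)}{\delta_\circ^2}.
\end{equation*}
\end{theorem}

The term $\eta$ comes from stopping after $L$ rounds. Since $A$ is arbitrary, $\eta$ can be made smaller than any given power of $1/N$ when $t_0$ grows polynomially. The leading term can be evaluated with Proposition~\ref{prop:J}.

\begin{corollary}\label{cor}
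Under the conditions of Theorem~\ref{thm:main}, for $N$ larger than a constant, each of the following holds for all $j\le d$ with probability at least $1-2/N$.
\begin{enumerate}
\item[(i)] For every $F$, we have $\|\hat\Lambda_jO_j-\Lambda_j\|_\Fr^2\lesssim(s_F^2N+\eta)/\delta_\circ^2$.
\item[(ii)] Suppose that $F$ has mean zero and variance $\sigma^2$. Add the grand mean of $\bY$ to $\hX$, and let $\tilde\Lambda_j$ contain the $R_j$ leading left singular vectors of the mode-$j$ matricization. Then $\|\tilde\Lambda_jO_j-\Lambda_j\|_\Fr^2\lesssim(\sigma^2N+\eta)/\delta^2$.
\item[(iii)] If $F$ has a log-concave density, then $\|\hat\Lambda_jO_j-\Lambda_j\|_\Fr^2\lesssim\{P(\rho_F^H)^2+\eta\}/\delta_\circ^2$.
\end{enumerate}
\end{corollary}

Table~\ref{tab} gives examples. It uses the standard orders $h_F(r)^2\asymp r$ for uniform and exponential errors, $r^\beta$ for Gamma errors of shape $\beta\in(1,2)$, and $r^2\log(1/r)$ for shape 2. If $F$ has finite Fisher information $I$, then $h_F(r)^2\le Ir^2/4$. See \citet{ibragimov1981} for such calculations.

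\begin{table}[ht]
\centering
\caption{Sufficient strength and squared error for a fixed $F$, when $\delta_\circ\asymp\delta$}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Error distribution & Sufficient order of $\delta^2$ & Squared error\\
\midrule
Gaussian, Laplace, Student, Cauchy & $N^{d/2}$ & $N/\delta^2$\\
Gamma, shape $2$ & $N^{d/2}$ & $N/(\delta^2\log N)$\\
Gamma, shape $\beta\in(1,2)$ & $N^{d-d/\beta}(\log N)^{6/\beta}$ & $N^{d-2(d-1)/\beta}/\delta^2$\\
Uniform, exponential & $(\log N)^6$ & $N^{2-d}/\delta^2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Uniform errors are sub-Gaussian, so the gain already occurs within the model of \citet{babii2022}. For strong factors, $\delta^2\asymp P$, their rate is $N^{-(d-1)}$ and ours is its square. For $d=3$, the required order of $\delta^2$ falls from $N^{3/2}$ to $\log^6N$. This does not conflict with the lower bounds of \citet{zhang2018}, which concern Gaussian errors.
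\end{remark}

\begin{remark}
If $F$ has an atom of fixed mass, then $J_F$ is bounded away from zero. For large $N$, Assumption~\ref{as:strength} then holds for every $\delta$, and $\rho_F=0$. Only the term $\eta$ remains.
\end{remark}

\subsection{Optimality}
The lower bound holds for each core and each error distribution, and allows the estimator to know both.

\begin{theorem}\label{thm:lower}
Fix $F$, a core and dimensions as in Assumption~\ref{as:design}, and let $j$ be a mode that attains $\delta$. Suppose that $\mu$ exceeds a constant depending on $R$, and that $N$ is large enough. There is $c=c(d,R,\mu)>0$ such that every estimator $\hat\Lambda_j$ satisfies
\begin{equation*}
\sup\ \Pr\Big(\|\hat\Lambda_jO_j-\Lambda_j\|_\Fr^2\ge c\min\Big\{1,\frac{P(\rho_F^H)^2}{\delta^2}\Big\}\Big)\ge c.
\end{equation*}
The supremum is over loadings that satisfy Assumption~\ref{as:design} and $\delta_\circ^2\ge\delta^2/3$.
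\end{theorem}

Apart from $\eta$, Corollary~\ref{cor} (iii) is therefore sharp, uniformly over log-concave distributions. With finite Fisher information $I$, the lower bound is at least of order $\min\{1,N/(I\delta^2)\}$. This matches Corollary~\ref{cor} (i) up to a constant depending on $F$. In particular, all the rates in Table~\ref{tab} are minimax.

\begin{remark}
Some coherence condition is needed. Take rank one, and let $\Lambda_l$ be a coordinate vector for every $l\ne j$. Each entry of $\Lambda_j$ then affects a single observation. The proof of Theorem~\ref{thm:lower}, with one observation per slice, gives the lower bound $c\min(1,N/\delta^2)$ under uniform errors.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
With incoherent loadings, the Gaussian guarantees for tensor PCA can be attained under every i.i.d.\ error distribution. Under nonregular distributions, both the rate and the required factor strength can be much smaller. One polynomial-time estimator covers all these cases, and its rate is optimal for each log-concave distribution.

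Several questions remain open. We have not shown that the rate is optimal for every $F$, or that the second branch of Assumption~\ref{as:strength} is necessary. Growing ranks and unbalanced dimensions are not covered. Finally, the sample splitting makes the constants large, and we make no claim about performance in small samples.

\begin{thebibliography}{99}\small
\bibitem[Auddy and Yuan(2022)]{auddy2022} A.~Auddy and M.~Yuan. On estimating rank-one spiked tensors in the presence of heavy tailed errors. \emph{IEEE Transactions on Information Theory}, 68, 2022.
\bibitem[Babii et~al.(2022)]{babii2022} A.~Babii, E.~Ghysels, and J.~Pan. Tensor PCA for factor models. arXiv:2212.12981, 2022.
\bibitem[Barigozzi et~al.(2024)]{barigozzi2024} M.~Barigozzi, H.~Cho, and H.~Maeng. Tail-robust factor modelling of vector and tensor time series in high dimensions. Preprint, 2024.
\bibitem[Chen et~al.(2022)]{chen2022} R.~Chen, D.~Yang, and C.-H. Zhang. Factor models for high-dimensional tensor time series. \emph{Journal of the American Statistical Association}, 117, 2022.
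\bibitem[Chernozhukov and Hong(2004)]{chernozhukov2004} V.~Chernozhukov and H.~Hong. Likelihood estimation and inference in a class of nonregular econometric models. \emph{Econometrica}, 72, 2004.
\bibitem[Compton and Valiant(2025)]{compton2025} S.~Compton and G.~Valiant. Attainability of two-point testing rates for finite-sample location estimation. Preprint, 2025.
\bibitem[Ding et~al.(2020)]{ding2020} J.~Ding, S.~B. Hopkins, and D.~Steurer. Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. \emph{NeurIPS}, 2020.
\bibitem[Donoho and Liu(1991)]{donoho1991} D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 19, 1991.
\bibitem[d'Orsi et~al.(2023)]{dorsi2023} T.~d'Orsi, R.~Nasser, G.~Novikov, and D.~Steurer. Higher degree sum-of-squares relaxations robust against oblivious outliers. \emph{SODA}, 2023.
\bibitem[Feng et~al.(2024)]{feng2024} O.~Y. Feng, Y.-C. Kao, M.~Xu, and R.~J. Samworth. Optimal convex $M$-estimation via score matching. Preprint, 2024.
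\bibitem[Gupta et~al.(2022)]{gupta2022} S.~Gupta, J.~C.~H. Lee, E.~Price, and P.~Valiant. Finite-sample maximum likelihood estimation of location. \emph{NeurIPS}, 2022.
\bibitem[Hardt and Wootters(2014)]{hardt2014} M.~Hardt and M.~Wootters. Fast matrix completion without the condition number. \emph{COLT}, 2014.
\bibitem[Hirano and Porter(2003)]{hirano2003} K.~Hirano and J.~R. Porter. Asymptotic efficiency in parametric structural models with parameter-dependent support. \emph{Econometrica}, 71, 2003.
\bibitem[Hyv\"arinen(2005)]{hyvarinen2005} A.~Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{Journal of Machine Learning Research}, 6, 2005.
\bibitem[Ibragimov and Has'minskii(1981)]{ibragimov1981} I.~A. Ibragimov and R.~Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem[Jain and Netrapalli(2015)]{jain2015} P.~Jain and P.~Netrapalli. Fast exact matrix completion with finite samples. \emph{COLT}, 2015.
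\bibitem[Kao et~al.(2024)]{kao2024} Y.-C. Kao, M.~Xu, and C.-H. Zhang. Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. \emph{COLT}, 2024.
\bibitem[Luo et~al.(2021)]{luo2021} Y.~Luo, G.~Raskutti, M.~Yuan, and A.~R. Zhang. A sharp blockwise tensor perturbation bound for orthogonal iteration. \emph{Journal of Machine Learning Research}, 22, 2021.
\bibitem[Montanari et~al.(2018)]{mry2018} A.~Montanari, F.~Ruan, and J.~Yan. Adapting to unknown noise distribution in matrix denoising. Preprint, 2018.
\bibitem[Montanari and Sun(2018)]{ms2018} A.~Montanari and N.~Sun. Spectral algorithms for tensor completion. \emph{Communications on Pure and Applied Mathematics}, 71, 2018.
\bibitem[Perry et~al.(2018)]{perry2018} A.~Perry, A.~S. Wein, A.~S. Bandeira, and A.~Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. \emph{Annals of Statistics}, 46, 2018.
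\bibitem[Rudelson and Vershynin(2013)]{rudelson2013} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability}, 18, 2013.
\bibitem[Shen and Xia(2023)]{shen2023} Y.~Shen and D.~Xia. Quantile and pseudo-Huber tensor decomposition. Preprint, 2023.
\bibitem[Tropp(2012)]{tropp2012} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.
\bibitem[Zhang and Xia(2018)]{zhang2018} A.~Zhang and D.~Xia. Tensor SVD: Statistical and computational limits. \emph{IEEE Transactions on Information Theory}, 64, 2018.
\end{thebibliography}

\appendix
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Proofs}
We use two concentration inequalities. \emph{Bernstein's inequality} \citep{tropp2012} concerns independent, centered, symmetric $m\times m$ matrices $B_i$ with $\|B_i\|_\op\le M$, including the case $m=1$. With $V=\|\sum_i\E B_i^2\|_\op$, it states that
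$$\Pr\Big(\Big\|\sum_iB_i\Big\|_\op\ge x\Big)\le2m\exp\{-x^2/(2V+2Mx/3)\}.$$
The \emph{Hanson--Wright inequality} \citep{rudelson2013} concerns a vector $\xi$ with independent centered entries bounded by $M$. For a fixed matrix $B$, it gives $|\xi^\top B\xi-\E\xi^\top B\xi|\lesssim M^2(\sqrt x\|B\|_\Fr+x\|B\|_\op)$ with probability at least $1-2e^{-x}$.

\subsection{Scores and Information}

\begin{lemma}\label{lem:kernel}
For $\psi\in\Psi_r$ and $y,s\in\R$:
\begin{enumerate}
\item[(a)] $|\dot\psi(y+rs)-\dot\psi(y)|\le\{(1+|s|)^4-1\}\dot\psi(y)$.
\item[(b)] $|\psi(y+rs)-\psi(y)-s\dot\psi(y)|\le4s^2(1+|s|)^3\dot\psi(y)$.
\item[(c)] $\psi(y+rs)^2\le2\psi(y)^2+2(1+|s|)^5\dot\psi(y)$.
\item[(d)] If $Q\psi^2\le C\,Q\dot\psi$ with $C\ge1$, then $\phi=\psi/(2C)\in\Psi_r$ satisfies $Q(\dot\phi-\phi^2)\ge Q\dot\psi/(4C)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The ratio $K'(z+s)/K'(z)$ lies between $(1+|s|)^{-4}$ and $(1+|s|)^4$. This gives (a), and integrating (a) gives (b). The increment $|\psi(y+rs)-\psi(y)|$ is at most $1$ and at most $(1+|s|)^5\dot\psi(y)$, which gives (c). Part (d) follows by substitution.
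\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:J}]
(i) Take $\psi=K((\cdot-x)/r)$ and $b=F\dot\psi\ge K'(1)F[x-r,x+r]$. The score $b\psi/2$ shows that $J_F(r)\ge b^2/4$. For the second inequality, cover an interval of radius $s_F$ and mass at least $1/2$ by $\max(1,\lceil s_F/r\rceil)$ intervals of radius $r$.

(ii) Let $f$ be the density, $f_r=f(\cdot-r)$ and $h=h_F$. The affinity $1-h(r)^2/2=\int\sqrt{ff_r}$ is even and equals one at zero. It is log-concave in $r$, being a convolution of log-concave functions. Hence $h$ is nondecreasing on $[0,\infty)$ and $1-h(xr)^2/2\le(1-h(r)^2/2)^x$ for $x\ge1$. Thus $h(xr)^2\gtrsim\min\{1,xh(r)^2\}$, and it remains to prove $J_F(r)\gtrsim h(r)^2$.

By log-concavity, $g=(\sqrt{f_r}-\sqrt f)/(\sqrt{f_r}+\sqrt f)$ is nondecreasing where it is defined. Extend it to a nondecreasing map from $\R$ to $[-1,1]$. We have $g(-\infty)\le0$ because both densities integrate to one. Therefore
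$$\psi(y)=\frac12\int g(y+rz)K'(z)\,dz$$
belongs to $\Psi_r$, with $\nu=dg/2$. Since $\dot\psi(y)\ge\frac12K'(1)\{g(y+r)-g(y)\}$, we get $F\dot\psi\gtrsim\int g(f_r-f)=h(r)^2$.

Next, $\int g^2f\le h(r)^2$ and $|g|\le1$. As $h$ is monotone and subadditive,
$$\Big(\int g^2f_{rz}\Big)^{1/2}\le h(r)+h(r|z|)\le(2+|z|)h(r).$$
The kernel has finite variance, so Jensen's inequality gives $F\psi^2\lesssim h(r)^2\lesssim F\dot\psi$. Lemma~\ref{lem:kernel} (d) completes the proof.
\end{proof}

\subsection{One Round of the Algorithm}
Until the end of the proof of Theorem~\ref{thm:main}, the constants in $\lesssim$ and $O(\cdot)$ depend only on $(d,R,\mu)$, and \emph{not} on $\eps$. We take $\eps$ small enough, and then $N$ large enough given $\eps$. Note that $N\lesssim\sqrt P\lesssim n\le n_j$.

Put $\Delta=\bX^\circ-\hX$, so that $y_e=\Delta_e+\bar x+\mathbf U_e$. Translating $F$ does not change $J_F$ or $s_F$. We may thus write $y_e=\Delta_e+u_e$ with $u_e$ i.i.d.\ from $F$. The algorithm reads an entry only when it enters a fold. Given the past, the errors of the unused entries are therefore still i.i.d.\ from $F$. The probabilities and expectations in the lemmas below are conditional on the past.

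\paragraph{Few entries are used.} There are $O(L)$ folds of size $L^{-2}$. The sizes $w$ sum to $O(\eps^4)$: at most $L$ rounds have $q=L$, and once $q<L$, it falls by a factor of at least 5 per round. The sizes $w^*$ equal $\eps^{-3}P^{-1/4}$ while $r^*$ is updated. They then grow geometrically and are used only up to $\eps^4$. So the sum $\Sigma$ of all fold sizes is always $O(\eps^4)$.

Let $m$ be the number of draws in a given slice of mode $j$. Conditioning fold by fold gives $\E\exp\{m-2n_j\Sigma\}\le1$, so $m\le(2\Sigma+\eps^4)n_j$ except with probability $e^{-\eps^4n_j}$. Hence, with probability at least $1-N^{-2}$,
\begin{equation}\label{eq:used}
\text{the fraction of used entries in every slice stays }O(\eps^4).
\end{equation}
In what follows we bound the probability that a conclusion fails while \eqref{eq:used} holds.

\paragraph{Norms.} For an $N_j\times n_j$ matrix $T$ with rows $T_i$ and $q\ge2$, let $\|T\|_{q,2}$ be the normalized $L^q$ norm of the vector $(\|T_i\|/\sqrt{n_j})_i$. Then $\|T\|_\Fr/\sqrt P\le\|T\|_{q,2}\le\|T\|_q$. Also $\|TB\|_{q,2}\le\|T\|_{q,2}\|B\|_\op$ for square $B$, and $\|H_{N_j}T\|_{q,2}\le2\|T\|_{q,2}$. For a subspace $S\subset\R^{N_j}$, put $\ell_S(i)=\{N_j(\Pi_S)_{ii}\}^{1/2}$. Then
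\begin{equation}\label{eq:lev}
\|\Pi_ST\|_{q,2}\le\|\ell_S\|_q\|T\|_\op/\sqrt P.
\end{equation}
Finally, let $T'$ keep a fraction $O(\eps^4)$ of each row of $T$ and be zero elsewhere. H\"older's inequality in each row gives
\begin{equation}\label{eq:mask}
\|T'\|_{q,2}\lesssim\eps\|T\|_q\qquad\text{for }q\ge4.
\end{equation}

We say that a round \emph{starts well} if
\begin{equation}\label{eq:state}
\hX\in S_1\otimes\dots\otimes S_d,\qquad\one\in S_j,\qquad\dim S_j\le R_j+1,\qquad\|\Delta\|_p\le t.
\end{equation}
The next four lemmas concern such a round. By construction, $p\ge5$ and $\Delta$ has grand mean zero. If the round passes line 4, then $q\ge5$, $\|\Delta\|_{5q}\le t$, and $n\hat J\ge\eps^{-12}q^3$.

\begin{lemma}\label{lem:score}
With probability $1-O(N^{-2})$, the output of $\mathrm{Score}(r)$ satisfies: (a) $J_F(r)\lesssim\hat J+L^3/P$; and (b) if $\hat J\ge1/n$, then $F\dot\psi\gtrsim\hat J$ and $F\psi^2\lesssim F\dot\psi$.
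\end{lemma}
\begin{proof}
Let $\hat Q$ put mass $L^2/P$ on each residual of the fold. Put $Q=\E\hat Q$ and $\gamma=L^3/P$. Partition the line into $O(P)$ cells, each a point or an open interval of $Q$-mass at most $1/P$. Apply Bernstein's inequality to the $O(P^2)$ unions of consecutive cells, and bracket any interval between two such unions. With the stated probability,
$$\hat Q(I)\le2Q(I)+O(\gamma)\quad\text{and}\quad Q(I)\le2\hat Q(I)+O(\gamma)\quad\text{for all intervals }I.$$
For $\phi\in\Psi_r$, both $\dot\phi$ and $\phi^2$ are mixtures of indicators of intervals, with total weight at most 2. This is because $K'$ is unimodal and $\phi$ is monotone. So the same inequalities hold for these functions.

The measure $Q$ is $P^{-1}$ times the sum of the laws of $u+\Delta_e$ over unused $e$. We have $\|\Delta/r\|_5\le\eps$, and at least half of all entries are unused and have $|\Delta_e|\le r$. Lemma~\ref{lem:kernel} (a) and (c) therefore compare $Q$ with $F$ in both directions. Altogether, for $(Q_1,Q_2)=(\hat Q,F)$ or $(F,\hat Q)$ and every $\phi\in\Psi_r$,
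\begin{equation}\label{eq:compare}
Q_1\dot\phi\lesssim Q_2\dot\phi+\gamma,\qquad Q_1\phi^2\lesssim Q_2\phi^2+Q_2\dot\phi+\gamma.
\end{equation}
The maximizer has $\hat Q\dot\psi\ge\hat J$ and $\hat Q\psi^2\le\hat Q\dot\psi$. Since $n\gamma\to0$, this proves (b).

For (a), we may assume that $J_F(r)$ exceeds a large multiple of $\gamma$. Choose $\phi$ with $F(\dot\phi-\phi^2)\ge J_F(r)/2$. By \eqref{eq:compare}, $\hat Q\dot\phi\gtrsim J_F(r)$ and $\hat Q\phi^2\lesssim\hat Q\dot\phi$. Define a score $\chi$ by moving each point $x$ in the measure of $\phi$ to the nearest residual $x'$ of the fold.

Let $y$ be a residual of the fold, and put $z=(y-x)/r$ and $z'=(y-x')/r$. Then $|z'|\le2|z|$, so $K'(z)\le16K'(z')$. Moreover $zz'\ge0$, and $\{1-K(|z|)\}^2\le K'(z)$ for all $z$. Hence $\{K(z)-K(z')\}^2\le16K'(z')$. Integrating in $x$ gives $\dot\phi(y)\le16\dot\chi(y)$ and $\{\phi(y)-\chi(y)\}^2\le16\dot\chi(y)$. Thus $\hat Q\dot\chi\gtrsim J_F(r)$ and $\hat Q\chi^2\lesssim\hat Q\dot\chi$. Lemma~\ref{lem:kernel} (d) yields $\hat J\gtrsim J_F(r)$.
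\end{proof}

The next lemma covers both types of call to $\mathrm{Pseudo}$, so $(\psi,r,w)$ are generic in it.

\begin{lemma}\label{lem:pseudo}
Suppose that the round passes line 4. Let $r\ge t/\eps$, $\psi\in\Psi_r$, $b=F\dot\psi$ and $s=\Delta/r$. Assume that $F\psi^2\lesssim b$ and $Pb\,t^2/r^2\ge L^4$. With probability $1-O(N^{-2})$ over its first fold, $\bZ=\mathrm{Pseudo}(\psi,r,w)$ has conditionally independent entries with
\begin{equation*}
\max_j\|(\E\bZ-\Delta)_{(j)}\|_{q,2}\lesssim\eps t,\qquad|\bZ_e|\lesssim\frac r{wb},\qquad\E\bZ_e^2\lesssim\frac{r^2(1+|s_e|)^5}{wb}.
\end{equation*}
If $p=\infty$, then also $\|\E\bZ\|_\infty\lesssim t$.
\end{lemma}
\begin{proof}
Put $a=F\psi$, so that $a^2\lesssim b$. By Lemma~\ref{lem:kernel}, for $u\sim F$,
$$\E\psi(u+\Delta_e)=a+b(s_e+\theta_e),\qquad\E\psi(u+\Delta_e)^2\lesssim b(1+|s_e|)^5,$$
where $|\theta_e|\le4s_e^2(1+|s_e|)^3$. Since $\|s\|_{5q}\le t/r\le\eps$, H\"older's inequality gives $\|\theta\|_q\lesssim\eps t/r$. The tensor $s$ has mean zero. By \eqref{eq:used} and \eqref{eq:mask}, the sum of $s_e+\theta_e$ over unused entries is therefore $O(P\eps t/r)$.

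Put $m=P/L^2$. Consider the sums of $\psi(y_e)-a$ and of $\dot\psi(y_e)-b$ over the first fold. Their means are $O(mb\eps t/r)$ and $O(mb\eps)$, the latter by Lemma~\ref{lem:kernel} (a). They have bounded independent terms and variances $O(mb)$. By Bernstein's inequality, with the stated probability their deviations are $O(\sqrt{mbL}+L)$ and the fold has at least $m/2$ entries. The deviations are at most $mb\eps t/r$, because $mb\,t^2/r^2\ge L^2$. Thus
$$|\hat a-a|\lesssim b\eps t/r,\qquad|\hat b-b|\lesssim b\eps.$$

Now condition on the first fold. For used entries, $\bZ_e=0$. For the others,
$$\E\bZ_e=(b/\hat b)(\Delta_e+r\theta_e)+r(a-\hat a)/\hat b.$$
With \eqref{eq:mask} for the used entries, this gives both claims about $\E\bZ$. The other two follow from $|\psi-\hat a|\le2$, from $\hat a^2\lesssim b$, and from the second moment bound above.
\end{proof}

On the event of Lemma~\ref{lem:score}, these hypotheses hold for the current score. Indeed, $b\gtrsim\hat J\ge1/n$ gives $Pb\,t^2/r^2\gtrsim\eps^2N$. They also hold in line 8 provided that
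\begin{equation}\label{eq:star}
b^*:=F\dot\psi^*\gtrsim\eps,\qquad F(\psi^*)^2\lesssim b^*,
\end{equation}
because $r^*\ge r$, and $w^*\le\eps^4$ implies $r^*/t\le P^{1/4}$. The next two lemmas are stated on the events of Lemmas~\ref{lem:score} and \ref{lem:pseudo}.

\begin{lemma}\label{lem:reg}
Suppose that $\mathrm{Reg}_j$ is called with subspaces of dimension $O(1)$. With probability $1-O(N^{-2})$, its output $W$ satisfies $\|W-\bX^\circ_{(j)}\Pi\|_{q,2}\lesssim\eps t$.
\end{lemma}
\begin{proof}
With $\xi=(\bZ-\E\bZ)_{(j)}$,
$$W-\bX^\circ_{(j)}\Pi=(\E\bZ-\Delta)_{(j)}D\Pi-\Delta_{(j)}(I-D)\Pi+\xi D\Pi.$$
Since $\Pi$ has trace $O(1)$, the matrix $D$ deletes a fraction $O(\eps^4)$ of the columns. The first two terms are thus $O(\eps t)$, by Lemma~\ref{lem:pseudo} and \eqref{eq:mask}.

For the last term, fix one of the $O(1)$ vectors $v$ of an orthonormal basis of the range of $\Pi$. It suffices to bound the normalized $L^q$ norm of $x_i=n_j^{-1/2}\sum_c\xi_{ic}D_{cc}v_c$. Put
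$$\kappa=n_jwb\gtrsim\eps^{-8}q^2,\qquad g_i^2=n_j^{-1}\sum_c(1+|s_{ic}|)^5\ge1.$$
We have $|D_{cc}v_c|\le\eps^{-2}n_j^{-1/2}$. So the terms of $x_i$ are $O(\eps^{-2}r/\kappa)$, and its variance is $O(\eps^{-4}r^2g_i^2/\kappa)$.

The variables $\zeta_i=\eps^2\sqrt\kappa\,x_i/(rg_i)$ are independent. By Bernstein's inequality, $\E e^{4c|\zeta_i|}\le2$ for a constant $c>0$. Markov's inequality for the fourth moment then shows that the average of $e^{c|\zeta_i|}$ is at most 3 with probability $1-O(N^{-2})$. On this event $\|\zeta\|_{2q}\lesssim q$. Also $\|g\|_{2q}\le(1+\|s\|_{5q})^{5/2}\lesssim1$. Hence
$$\|x\|_q\le\eps^{-2}r\kappa^{-1/2}\|\zeta\|_{2q}\|g\|_{2q}\lesssim\eps^2r=\eps t.\qedhere$$
\end{proof}

\begin{lemma}\label{lem:eig}
Suppose that the round passes line 4, and that either (a) $p=\infty$ and $\hat J\ge\eps^{-8}L^2/\sqrt P$; or (b) $w^*\le\eps^4$ and \eqref{eq:star} holds. Then, with probability $1-O(N^{-2})$,
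\begin{equation}\label{eq:capture}
\|(I-\Pi_{\tilde S_j})\bX_{(j)}\|_\Fr\lesssim t\sqrt{\eps P},\qquad j\le d.
\end{equation}
\end{lemma}
\begin{proof}
Let $Z$ be $\bZ_{(j)}$ in case (a) and $\bZ^*_{(j)}$ in case (b). Write $\mathrm{off}(\cdot)$ for deletion of the diagonal, and put $\Gamma=\mathrm{off}(ZZ^\top)$. By independence, $\E\Gamma=\mathrm{off}(\E Z\,\E Z^\top)$. By Lemma~\ref{lem:pseudo}, $\|\E Z-\Delta_{(j)}\|_\Fr\lesssim\eps t\sqrt P$ and $\|\E Z\|_{q,2}\lesssim t$. Each row of $\E Z$ thus has squared norm $O(n_jN_j^{2/q}t^2)=O(t^2P/\sqrt N)$. It follows that $\|\E\Gamma-\Delta_{(j)}\Delta_{(j)}^\top\|_\op\lesssim\eps t^2P$. We show below that
\begin{equation}\label{eq:fluct}
\|\Gamma-\E\Gamma\|_\op\lesssim\eps t^2P.
\end{equation}

The columns of $\Delta_{(j)}$ lie in $\mathcal S_j+S_j$, so its rank is at most $2R_j+1$. By Weyl's inequality, all eigenvalues of $\Gamma$ after the first $2R_j+1$ are at most $O(\eps t^2P)$. For a unit vector $x$ orthogonal to $\tilde S_j$, we get
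$$\|x^\top\Delta_{(j)}\|^2\le x^\top\Gamma x+O(\eps t^2P)\lesssim\eps t^2P.$$
Since $\tilde S_j$ contains $\one$ and the columns of $\hX_{(j)}$,
\begin{equation}\label{eq:same}
(I-\Pi_{\tilde S_j})\bX_{(j)}=(I-\Pi_{\tilde S_j})\Delta_{(j)}.
\end{equation}
This matrix has bounded rank, and \eqref{eq:capture} follows. It remains to prove \eqref{eq:fluct}.

\emph{Case (a).} Here $wb\gtrsim\eps^{-4}L/\sqrt P$. By Lemma~\ref{lem:pseudo}, the entries of $Z$ have means $O(t)$, second moments at most $V$, and absolute values at most $M$, where
$$V\asymp\eps^2t^2\sqrt P/L,\qquad M\asymp\eps^3t\sqrt P/L.$$
Write $\Gamma=\sum_cB_c$, where $B_c=\mathrm{off}(z_cz_c^\top)$ and $z_c$ is the $c$-th column of $Z$. By Bernstein's inequality, $\|B_c\|_\op\le\|z_c\|^2\lesssim NV+M^2L$ except with probability $P^{-4}$. Set $B_c$ to zero when this bound fails. This changes $\Gamma$ with probability at most $P^{-3}$, changes $\E\Gamma$ by at most $M^2$ in norm, and can only decrease $\E B_c^2$.

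Before truncation, $(B_c^2)_{ii'}=\sum_{l\ne i,i'}Z_{ic}Z_{lc}^2Z_{i'c}$. Its mean is at most $NV^2$ for $i=i'$ and is $O(NVt^2)$ for $i\ne i'$. So $\|\sum_c\E B_c^2\|_\op\lesssim PV^2+PNVt^2$. The matrix Bernstein inequality and $N\lesssim\sqrt P$ give
$$\|\Gamma-\E\Gamma\|_\op\lesssim V\sqrt{PL}+t\sqrt{PNVL}+NVL+M^2L^2\lesssim\eps t^2P.$$

\emph{Case (b).} Now the entries of $\xi=Z-\E Z$ are bounded by $M\lesssim r^*/(w^*b^*)\lesssim\eps tP^{1/4}$. For a unit vector $x$, put $B=\mathrm{off}(xx^\top)$, so that $\|B\|_\op\le\|B\|_\Fr\le1$. Then
$$x^\top(\Gamma-\E\Gamma)x=\sum_c\xi_c^\top B\xi_c+2\sum_c\xi_c^\top B\,\E z_c.$$
Apply the Hanson--Wright inequality to the first sum and Hoeffding's inequality to the second. Take a union bound over a $1/4$-net of the sphere with at most $9^{N_j}$ points. With probability $1-O(e^{-N_j})$,
$$\|\Gamma-\E\Gamma\|_\op\lesssim M^2(\sqrt P+N)+Mt\sqrt{PN}\lesssim\eps t^2P.\qedhere$$
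\end{proof}

The last lemma is deterministic. It shows that thresholding singular values preserves row-wise accuracy, without any eigenvalue gap.

\begin{lemma}\label{lem:svd}
Let the $N_j\times n_j$ matrix $T$ have rank at most $R_j$ and columns in $\mathcal S_j$. Let $W=T\Pi+E$ with $\|E\|_{q,2}\le\tau$. Suppose that $\|T-T\Pi B\|_\op\lesssim\tau\sqrt P$ for some $B$ with $\|B\|_\op\lesssim1$. Let $S$ be spanned by the left singular vectors of $W$ with singular values above $\tau\sqrt P$. Then
$$\dim S\le R_j,\qquad\|\ell_S\|_q\le2\mu+1,\qquad\|(I-\Pi_S)T\|_{q,2}\lesssim\tau.$$
\end{lemma}
\begin{proof}
The first claim follows from $\|E\|_\op\le\tau\sqrt P$ and Weyl's inequality. Let $U\Sigma V^\top$ be the retained part of the singular value decomposition. Then
$$U=T\Pi V\Sigma^{-1}+EV\Sigma^{-1}.$$
The second term has operator norm at most 1, so the first has operator norm at most 2. The columns of the first term lie in $\mathcal S_j$. Hence $\ell_S(i)=\sqrt{N_j}\|U_i\|\le2\mu+\|E_i\|/(\tau\sqrt{n_j})$, which gives the second claim.

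For the third, use $(I-\Pi_S)W=W(I-VV^\top)$ to write
$$(I-\Pi_S)T\Pi=T\Pi(I-VV^\top)+E(I-VV^\top)-E+\Pi_SE.$$
The first term on the right has columns in $\mathcal S_j$ and operator norm at most $2\tau\sqrt P$. By \eqref{eq:lev}, all four terms have $\|\cdot\|_{q,2}$ norm $O(\tau)$. The same is then true of $(I-\Pi_S)T\Pi B$. Finally, $T'=T-T\Pi B$ has columns in $\mathcal S_j$, so \eqref{eq:lev} also bounds $T'$ and $\Pi_ST'$ by $O(\tau)$.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We index the quantities of round $k$ by $k$ where needed. We show by induction that \eqref{eq:state} holds at the start of every round, and with $t=\eps^{L/4}t_0$ if all $L$ rounds are completed. It holds for $k=0$ because $\|\bX^\circ\|_\infty\le t_0$. The induction uses $O(L)$ events, each with conditional failure probability $O(N^{-2})$. The total failure probability is thus below $1/N$.

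Suppose that rounds $0,\dots,k$ start well and that round $k$ passes line 4. By Proposition~\ref{prop:J} (i) and Lemma~\ref{lem:score} (a), in each of these rounds
\begin{equation}\label{eq:coarse}
r\ge s_F\quad\text{implies}\quad\hat J\ge\eps.
\end{equation}
This applies to round 0. Hence $\psi^*$ comes from a round with $\hat J\ge\eps$, and \eqref{eq:star} holds by Lemma~\ref{lem:score} (b).

\smallskip

\emph{Step 1: if $t\sqrt P>\delta/2$, then \eqref{eq:capture} holds.} Consider first the branch $\delta\ge C_0s_FP^{1/4}$ of Assumption~\ref{as:strength}. If $r^*=r_k$, then $w^*=\eps^{-3}P^{-1/4}\le\eps^4$. Otherwise, the round after the last update of $r^*$ had $\hat J<\eps$. By \eqref{eq:coarse}, $r^*<\eps^{-1/4}s_F$. Since $t>C_0s_FP^{-1/4}/2$, we obtain $w^*\le2\eps^{-9/4}/C_0\le\eps^4$ for large $C_0$. So Lemma~\ref{lem:eig} (b) applies.

Under the other branch, $r_i\ge2t>\omega_F(C_0L^3/\sqrt P)$ for all $i\le k$. Hence $J_F(r_i)>C_0L^3/\sqrt P$, and Lemma~\ref{lem:score} (a) gives $\hat J_i\gtrsim C_0L^3/\sqrt P$. Since $n\gtrsim\sqrt P$, a large $C_0$ forces $q_i=L$ in all these rounds. So $p=\infty$, and Lemma~\ref{lem:eig} (a) applies.

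\smallskip

\emph{Step 2: the new subspaces.} Fix $j$, and put $\tau=\sqrt\eps\,t$, $T=H_{N_j}\bX_{(j)}$ and $\Pi=\bigotimes_{l\ne j}\Pi_{\tilde S_l}$. By Lemma~\ref{lem:reg}, the matrix in line 9 is $T\Pi+E$ with $\|E\|_{q,2}=O(\eps t)\le\tau$. We now find the matrix $B$ of Lemma~\ref{lem:svd}.

If $t\sqrt P>\delta/2$, take $B=I$. By Step 1,
$$\|T(I-\Pi)\|_\Fr\le\sum_{l\ne j}\|(I-\Pi_{\tilde S_l})\bX_{(l)}\|_\Fr\lesssim\tau\sqrt P.$$
If $t\sqrt P\le\delta/2$, then \eqref{eq:same}, which uses only \eqref{eq:state}, gives $\|(I-\Pi_{\tilde S_l})\Lambda_l\|_\op\le1/2$ for all $l$. With $\Lambda=\bigotimes_{l\ne j}\Lambda_l$, the eigenvalues of $\Lambda^\top\Pi\Lambda$ are then at least $(3/4)^{d-1}$. Take $B=\Lambda(\Lambda^\top\Pi\Lambda)^{-1}\Lambda^\top$. Since $T=T\Lambda\Lambda^\top$, we have $T\Pi B=T$.

So Lemma~\ref{lem:svd} applies in both cases. Its subspace $S$ is orthogonal to $\one$, and the new $S_j$ is the span of $S$ and $\one$. Therefore
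\begin{equation}\label{eq:new}
\dim S_j\le R_j+1,\qquad\|\ell_{S_j}\|_q\lesssim1,\qquad\|(I-\Pi_{S_j})\bX_{(j)}\|_{q,2}\lesssim\tau.
\end{equation}

\smallskip

\emph{Step 3: the new fit.} Let $\bX'$ be the tensor in line 10 before centering, and put $\bX''=\bX^\circ\times_1\Pi_{S_1}\dots\times_d\Pi_{S_d}$. By Lemma~\ref{lem:reg}, $\|\bX'-\bX''\|_2\lesssim\eps t$. This difference lies in $S_1\otimes\dots\otimes S_d$. Its entry $(i_1,\dots,i_d)$ is thus at most $\|\bX'-\bX''\|_2\prod_l\ell_{S_l}(i_l)$ in absolute value. The $L^q$ norm of a product of functions of different indices is the product of their norms. By \eqref{eq:new}, $\|\bX'-\bX''\|_q\lesssim\eps t$.

The projections preserve constant tensors, so
$$\bX^\circ-\bX''=\sum_{j=1}^d\bX\times_1\Pi_{S_1}\dots\times_{j-1}\Pi_{S_{j-1}}\times_j(I-\Pi_{S_j}).$$
Let $x_j(i)$ be the norm of row $i$ of $(I-\Pi_{S_j})\bX_{(j)}$, divided by $\sqrt{n_j}$. The $j$-th term has its mode-$l$ fibers in $S_l$ for $l<j$ and in $\mathcal S_l$ for $l>j$. Its entries are therefore bounded by $x_j(i_j)\mu^{d-j}\prod_{l<j}\ell_{S_l}(i_l)$. By \eqref{eq:new}, $\|\bX^\circ-\bX''\|_q\lesssim\tau$.

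Centering at most doubles the error, so the new $\Delta$ has $\|\Delta\|_q\lesssim\sqrt\eps\,t$. If $q=L$, the same bound holds for $\|\Delta\|_\infty\le P^{1/L}\|\Delta\|_L\le e\|\Delta\|_L$. For small $\eps$, the new error is at most $\eps^{1/4}t$. This completes the induction.

\smallskip

\emph{Step 4: the stopping time.} Take $\eps\le\min(e^{-4A},125^{-4})$. If all $L$ rounds are completed, then $\|\Delta\|_2\le\eps^{L/4}t_0\le P^{-A}t_0$.

Suppose instead that the loop is left in round $k$. Let $i\le k$ be the last round in which $q_i=\eps^4(n\hat J_i)^{1/3}<L$. Such a round exists, since the first round with $q<L$ has $p=\infty$. After round $i$, the value of $q$ is divided by exactly 5 in each round. Hence $q_i<\min(L,5^{k-i+1})$. Put $x=\min(L^3,125^{k-i})$, so that $\hat J_i\le125\eps^{-12}x/n$. By Lemma~\ref{lem:score} (a), $J_F(r_i)\le C_0x/n$ for large $C_0$. Thus
$$\|\Delta\|_2\le t_k\le\eps^{(k-i)/4}r_i\le\frac{\omega_F(C_0x/n)}{x}\le\rho_F.$$
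In both cases, $\|\hX-\bX^\circ\|_\Fr^2=P\|\Delta\|_2^2\le P\rho_F^2+\eta$.

\smallskip

\emph{Step 5: the loadings.} The matrix $\bX_{(j)}H_{n_j}=\bX^\circ_{(j)}H_{n_j}$ has rank at most $R_j$ and is within $\|\Delta\|_\Fr$ of $\hX_{(j)}H_{n_j}$. By the optimality of the truncated singular value decomposition,
$$\delta_\circ\|(I-\hat\Lambda_j\hat\Lambda_j^\top)\Lambda_j\|_\Fr\le\|(I-\hat\Lambda_j\hat\Lambda_j^\top)\bX_{(j)}H_{n_j}\|_\Fr\le2\|\Delta\|_\Fr.$$
The result follows from $\|\hat\Lambda_jO_j-\Lambda_j\|_\Fr^2\le2\|(I-\hat\Lambda_j\hat\Lambda_j^\top)\Lambda_j\|_\Fr^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Constants may now depend on $C_0$. Take $N$ so large that $C_0L^3/n$ is below a small absolute constant. For $1\le x\le L^3$, Proposition~\ref{prop:J} (i) gives $\omega_F(C_0x/n)\lesssim s_F\sqrt{x/n}$. Hence $P\rho_F^2\lesssim s_F^2N$, which proves (i).

For (ii), let $\bar u$ be the grand mean of $\mathbf U$. The shifted fit is within $\|\hX-\bX^\circ\|_\Fr+\sqrt P|\bar u|$ of $\bX$. By Chebyshev's inequality, $P\bar u^2\le\sigma^2N$ with probability at least $1-1/N$. Use $s_F^2\le2\sigma^2$, and repeat Step 5 without $H_{n_j}$.

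For (iii), continuity of $h_F$ gives $h_F(\rho_F^H)^2=1/n$. By Proposition~\ref{prop:J} (ii), $J_F(z\rho_F^H)\gtrsim\min(1,z/n)$ for all $z\ge1$. Hence $\omega_F(C_0x/n)\lesssim x\rho_F^H$, and so $\rho_F\lesssim\rho_F^H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Assouad's method, and may assume that $\rho_F^H>0$. In each mode $l$, let the columns of $\Lambda_l$ be the normalized indicators of disjoint sets of $\lfloor N_l/(3R_l)\rfloor$ coordinates. Some row of $\bG_{(j)}$ has norm $\delta$. Let $\lambda$ be the corresponding column of $\Lambda_j$. Choose $m=\lfloor N_j/3\rfloor$ further coordinates in mode $j$. For a vector $\xi$ with entries $\pm1$ on these coordinates and zeros elsewhere, replace $\lambda$ by
$$\lambda_\xi=\sqrt{1-\theta^2}\,\lambda+\theta\xi/\sqrt m,\qquad0<\theta\le1/2.$$

These loadings are orthonormal, and their rows have norm $O(\sqrt{R/N_l})$. At least a third of the rows are zero. The residual of $\one$ after projection on the loadings thus has norm at least $\sqrt{N_l/3}$ and entries $O(\sqrt R)$. So Assumption~\ref{as:design} (iii) holds once $\mu$ exceeds a multiple of $\sqrt R$. Remark~\ref{rem:center} gives $\delta_\circ^2\ge\delta^2/3$.

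Changing one sign of $\xi$ changes one slice of $\bX$, and each entry of that slice moves by at most $C\theta\delta/\sqrt P$. Take $\theta=\min\{1/2,\sqrt P\rho_F^H/(2C\delta)\}$, so that all these shifts are smaller than $\rho_F^H$. The Hellinger affinity between the two laws of $\bY$ is then at least $(1-1/(2n))^{n_j}\ge2^{-\mu}$. The two error probabilities of any test sum to at least half the squared affinity. For uniform $\xi$, any estimator of $\xi$ therefore has an expected fraction of wrong signs of at least $c_1=4^{-\mu-1}$. This fraction exceeds $c_1/2$ with probability at least $c_1/2$.

Put $\hat\Pi=\hat\Lambda_j\hat\Lambda_j^\top$, and estimate $\xi_i$ by the sign of $(\hat\Pi\lambda)_i$. On the $m$ chosen coordinates, $(\Lambda_j\Lambda_j^\top\lambda)_i=\theta\sqrt{1-\theta^2}\,\xi_i/\sqrt m$. Each wrong sign thus contributes at least $3\theta^2/(4m)$ to
$$\|(\hat\Pi-\Lambda_j\Lambda_j^\top)\lambda\|^2\le\|\hat\Pi-\Lambda_j\Lambda_j^\top\|_\Fr^2\le4\|\hat\Lambda_jO_j-\Lambda_j\|_\Fr^2.$$
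Hence, for some $\xi$, the loss is at least $3c_1\theta^2/32$ with probability at least $c_1/2$.
\end{proof}

\end{document}
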